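# How Small Can the Bandwidth Be? Local Linear Covariate Adjustments in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local linear covariate adjustments give efficient treatment effect estimates in randomized experiments if the bandwidth $h$ is not too small. This paper studies how small it can be. We consider deterministic bandwidths, $d$ covariates with a positive continuous density on a compact convex set, and twice continuously differentiable regression functions. For kernels that are positive at zero, we prove a conjecture of Rothe (2020): if $h\to0$ and $nh^d/\log n\to\infty$, the last remainder term in his expansion of the leave-one-out estimator can be dropped. The leave-in estimator has an additional bias of order $h^2/(nh^d)$, whose constant we compute. For symmetric log-concave kernels and outcomes with a bounded conditional density, the leave-one-out estimator is efficient for all sequences with $h\to0$ and $nh^d\to\infty$ if and only if the kernel's tails are no lighter than $\exp(-C|u|^d)$ for some $C$. With the Gaussian kernel, this is the case exactly when $d\ge2$. The leave-in estimator, if its bias constant is nonzero, has the same property exactly when $d\in\{2,3,4\}$.

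JEL Classification: C13, C14, C21

Keywords: *Covariate adjustment, local linear regression, small bandwidths, lower bounds.*

## 1. INTRODUCTION

In a randomized experiment, the average treatment effect can be estimated by averaging an empirical analogue of its efficient influence function (EIF). Since the propensity score is known, only the outcome regression has to be estimated. Rothe (2020) shows that if this is done by local linear regression, the EIF estimator is efficient however slowly the bandwidth $h$ tends to zero.

Less is known about how quickly it may tend to zero. With $d$ covariates and $h\propto n^{-\theta}$, Rothe obtains efficiency of the leave-one-out EIF estimator for $\theta<2/(3d)$, and conjectures that the remainder bound behind this restriction is not sharp. For the leave-in version, he states an additional remainder term that vanishes only if $\theta<1/(2d)$. The regression estimate itself is pointwise consistent whenever $h\to0$ and $nh^d\to\infty$. We call such bandwidth sequences *admissible*, and ask when the EIF estimator is efficient for all of them.

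We give three results. They all assume a positive continuous covariate density on a compact convex set, twice continuously differentiable regression functions, and a kernel that is positive at zero and decays at least exponentially.

First, we prove the conjecture. For admissible bandwidths with $nh^d/\log n\to\infty$, the remainder of the leave-one-out estimator is $O_P(h^2+(nh^d)^{-1/2})$, and this order is exact under nondegeneracy conditions. Every $\theta\in(0,1/d)$ is therefore allowed. The logarithm is not needed if the kernel's tails are no lighter than $\exp(-C|u|^d)$.

Second, under the same conditions, using a unit's own observation adds a bias of order $h^2/(nh^d)$. This is negligible if $d\le4$. If $d\ge5$ and an explicit constant is nonzero, the leave-in estimator is efficient exactly when $\sqrt n\,h^{d-2}\to\infty$.

Third, for symmetric log-concave kernels and outcomes with a bounded conditional density, we consider bandwidths for which $nh^d$ lies between two powers of $\log n$. We find the convergence rate of the leave-one-out estimator up to factors $n^{o(1)}$. The formula shows that the tail condition is necessary for efficiency at all admissible bandwidths. For the Gaussian kernel, the two obstructions lie at opposite ends: unstable fits matter only with one covariate, and own-observation bias only with five or more.

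The closest earlier results are those of Rothe (2020) and Rothe and Firpo (2019), which rest on expanding the inverse of the local second moment matrix. We avoid this expansion by a deletion argument in the style of Efron and Stein (1981); see Wu and Gagnon-Bartsch (2018) for related variance calculations. Lin and Han (2022) study local linear matching combined with a separate regression adjustment. Own-observation biases of order $1/(nh^d)$ are familiar from Cattaneo and Jansson (2018). That the bias in an experiment is a product of leverages and residuals is known for least squares adjustments (Lei and Ding, 2021), and our second result is a kernel counterpart of that fact.

It is also known that local linear fits can be unstable. Seifert and Gasser (1996) show that they have infinite variance with compactly supported kernels, and Frölich (2004) documents the consequences for matching. Holzmann and Meister (2024) avoid the problem by using sufficiently many nearest neighbors. For univariate regression, Hall and Marron (1997) show that many kernels with unbounded support need no stabilization. To our knowledge, the critical tail $\exp(-C|u|^d)$ and the rate formula for general kernels are new.

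Section 2 introduces the model and the estimators. Section 3 contains the first two results, Section 4 the third, and Section 5 concludes. The proofs are in the Appendix.

## 2. SETUP

This section fixes notation and states the bounds that we improve.

2.1. **Model.** We observe an i.i.d. sample $\{(Y_i,T_i,X_i)\}_{i=1}^n$ of outcomes, binary treatments and covariates $X_i\in\mathcal X\subset\mathbb R^d$, with $d$ fixed. Given $X_i$, treatment is assigned independently of the potential outcomes with known probability $\pi(X_i)$. Writing $\mu(t,x)=\mathbb E(Y_i|T_i=t,X_i=x)$, the average treatment effect is $\tau=\mathbb E(\mu(1,X_i)-\mu(0,X_i))$. Put

$$\psi_i(\mu)=\mu(1,X_i)-\mu(0,X_i)+\frac{T_i(Y_i-\mu(1,X_i))}{\pi(X_i)}-\frac{(1-T_i)(Y_i-\mu(0,X_i))}{1-\pi(X_i)}.$$

The efficiency bound is $V_{\rm eff}=\operatorname{Var}(\psi_i(\mu))$ (Hahn, 1998). We call an estimator *efficient* if $\sqrt n$ times its error converges in distribution to $N(0,V_{\rm eff})$.

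2.2. **Estimators.** Let $\mathcal K$ be a univariate density, and put $K(u)=\prod_{l=1}^d\mathcal K(u_l)$. The local linear estimate $\hat\mu(t,x)$ is the intercept from a regression of $Y_j$ on $X_j-x$ with weights $K((X_j-x)/h)\mathbf 1\{T_j=t\}$. We set it to zero if the weighted second moment matrix is singular, and use no other trimming. The estimate $\hat\mu_{(-i)}$ omits unit $i$. The leave-in and leave-one-out EIF estimators are

$$\hat\tau=\frac1n\sum_{i=1}^n\psi_i(\hat\mu)\quad\text{and}\quad\hat\tau_{\rm loo}=\frac1n\sum_{i=1}^n\psi_i(\hat\mu_{(-i)}).$$

Each comes with the usual confidence interval, based on a normal critical value and the sample variance of its summands. The bandwidth $h=h_n$ is deterministic throughout.

2.3. **Existing Bounds.** Define the remainder

$$R_n=\sqrt n(\hat\tau_{\rm loo}-\tau)-\frac1{\sqrt n}\sum_{i=1}^n(\psi_i(\mu)-\tau).$$

For smooth, compactly supported kernels, Corollary 6 of Rothe (2020) states that

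$$R_n=O_P(h^2)+O_P(n^{-1/2}h^{-d/2})+O_P(\log(n)^{3/2}n^{-1}h^{-3d/2}).\tag{2.1}$$

His footnote 7 discusses the last term and conjectures that the bound can be improved. The additional term that he states for $\hat\tau$ is $O_P(n^{-1/2}h^{-d})$.

## 3. THEORETICAL RESULTS

In this section, we derive expansions of both estimators and draw their consequences for inference.

3.1. **Regularity Conditions.** The first two assumptions concern the data and the kernel.

**Assumption 1.** *(i) $\mathcal X$ is compact and convex, with nonempty interior; (ii) $P(T_i=t,X_i\in dx)=f_t(x)dx$, with $f_t$ continuous and positive on $\mathcal X$ for $t=0,1$; (iii) $\mu(t,\cdot)$ is twice continuously differentiable on $\mathcal X$; (iv) $\operatorname{Var}(Y_i|T_i,X_i)$ is bounded, and $V_{\rm eff}>0$.*

**Assumption 2.** *The density $\mathcal K$ has mean zero, is continuous and positive at zero, and satisfies $\mathcal K(u)\le Ce^{-c|u|}$ for some $c,C>0$.*

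Apart from the requirements $\mathcal K(0)>0$ and $V_{\rm eff}>0$, these conditions are weaker than those behind (2.1). We say that the kernel satisfies the *tail condition* if, for some $c,C>0$,

$$\mathcal K(u)\ge c\exp(-C|u|^d)\quad\text{for all }u\in\mathbb R.\tag{3.1}$$

The Laplace and logistic kernels satisfy it for every $d$, and the Gaussian kernel for $d\ge2$. Compactly supported kernels never do.

**Assumption 3.** *The bandwidth sequence is admissible, and either $nh^d/\log n\to\infty$ or (3.1) holds.*

The last assumption is used only where stated.

**Assumption 4.** *(i) $Y_i$ has a uniformly bounded conditional density given $(T_i,X_i)$; (ii) $\mathcal K$ is symmetric and log-concave.*

Part (ii) implies Assumption 2. It covers the uniform, triangular, Epanechnikov, triweight, Gaussian, logistic and Laplace kernels.

3.2. **Leave-One-Out Estimation.** Let $\Delta$ denote the Laplacian with respect to $x$.

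**Theorem 1.** *Suppose that Assumptions 1–3 hold. Then*

$$R_n=O_P\big(h^2+(nh^d)^{-1/2}\big).$$

*If Assumption 4(i) also holds, and $(1-\pi(x))\Delta\mu(1,x)+\pi(x)\Delta\mu(0,x)\ne0$ on a set of positive measure, then this order is exact: $(h^2+(nh^d)^{-1/2})/R_n=O_P(1)$.*

The last term in (2.1) can thus be removed. In particular, the rate $h\propto n^{-1/(4+d)}$, which is optimal for estimating $\mu$, gives an efficient estimator in every dimension. The bound (2.1) gives this only for $d<8$.

3.3. **Leave-In Estimation.** Put $\kappa_2=\int u^2\mathcal K(u)du$ and

$$B=\frac{\kappa_2K(0)}2\int_{\mathcal X}\left(\frac{1-\pi(x)}{\pi(x)}\Delta\mu(1,x)-\frac{\pi(x)}{1-\pi(x)}\Delta\mu(0,x)\right)dx.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then*

$$\sqrt n(\hat\tau-\hat\tau_{\rm loo})=\frac{B+o_P(1)}{\sqrt n\,h^{d-2}}+O_P\Big(\frac1{nh^d}\Big).$$

A unit's own outcome moves its fitted value by its leverage, of order $1/(nh^d)$, times its residual. The noise in the residuals averages out, and only the smoothing bias of order $h^2$ remains.

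The covariate density does not appear in $B$. If $\pi\equiv1/2$, the divergence theorem shows that $B$ is proportional to the flux of the gradient of $\mu(1,\cdot)-\mu(0,\cdot)$ through the boundary of $\mathcal X$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold. Then (i) $\hat\tau_{\rm loo}$ is efficient, and its confidence interval has asymptotically correct coverage; (ii) the same is true of $\hat\tau$ if $\sqrt n\,h^{d-2}\to\infty$, which is automatic for $d\le4$; and (iii) if $B\ne0$, the condition in (ii) is necessary for efficiency of $\hat\tau$, and the coverage of its interval tends to zero if $\sqrt n\,h^{d-2}\to0$.*

With $h\propto n^{-1/(4+d)}$ and $B\neq0$, the leave-in estimator is therefore efficient if and only if $d<8$.

The simulation design of Rothe (2020) provides an example. It has $d=5$, $\pi\equiv1/2$ and $\int(\Delta\mu(1,x)-\Delta\mu(0,x))dx=-4$, so $B\ne0$. Among bandwidths $h\propto n^{-\theta}$ with $0<\theta<1/5$, the estimator $\hat\tau_{\rm loo}$ is always efficient, and $\hat\tau$ is efficient exactly for $\theta<1/6$. This includes the value $\theta=1/9$ used there, at which $n^{-1/2}h^{-d}$ diverges. It agrees with his finding that the two versions have similar bias and variance.

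## 4. VERY SMALL BANDWIDTHS

In this section, we drop Assumption 3 and show that the tail condition cannot be weakened.

4.1. **The Rate of Convergence.** For $s\ge1$, let $\mathcal A(s)=\{u:K(u)/K(0)>s^{-2}\}$. The expected number of units of arm $t$ in the corresponding neighborhood of $x$ is

$$v_t(x,s)=nP\big(T_i=t,\ X_i\in x+h\mathcal A(s)\big).$$

Define

$$N_n(s)=\frac ns\max_{t=0,1}\mathbb E\big(e^{-v_t(X_i,s)}\big),\qquad \rho_n=\frac1n\sup\Big\{s\sqrt{N_n(s)}:s\ge1,\ N_n(s)\ge1\Big\}.$$

Since $N_n(1)=n$ and $N_n(s)\le n/s$, we have $n^{-1/2}\le\rho_n\le1$.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold, and that $(\log n)^{-A}\le nh^d\le(\log n)^A$ for some $A\ge1$. Then, for every $\gamma>0$,*

$$P\big(n^{-\gamma}\rho_n\le|\hat\tau_{\rm loo}-\tau|\le n^\gamma\rho_n\big)\to1.$$

*The lower bound also holds for $\hat\tau$.*

The formula can be read as follows. A local fit puts a weight of size $s$ on an outcome when two things happen together. Some $d+1$ nearby units lie within $h/s$ of a hyperplane, which has probability of about $1/s$. And no other unit has a relative kernel weight above $s^{-2}$, which has probability of about $e^{-v_t(x,s)}$. Roughly $N_n(s)$ fits are affected, and they contribute $s\sqrt{N_n(s)}/n$ to the error. Similar trade-offs govern sums of random exponentials (Ben Arous et al., 2005).

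4.2. **The Choice of Kernel.** Combining the three theorems answers the question posed in the introduction.

**Corollary 2.** *Suppose that Assumptions 1 and 4 hold. Then (i) $\hat\tau_{\rm loo}$ is efficient for every admissible bandwidth sequence if and only if (3.1) holds; (ii) if $B\ne0$, then $\hat\tau$ is efficient for every admissible sequence if and only if (3.1) holds and $d\le4$; and (iii) if (3.1) fails, there are an admissible sequence and a subsequence of sample sizes along which, for every $\gamma>0$, the errors of both estimators exceed $n^{-\gamma}$ with probability tending to one.*

For the leave-one-out estimator, there is thus no intermediate case. Either all admissible bandwidths give efficiency, or some admissible bandwidth gives no polynomial rate at all.

4.3. **The Gaussian Kernel.** By Corollary 2, the Gaussian kernel makes $\hat\tau_{\rm loo}$ efficient for all admissible bandwidths exactly when $d\ge2$. If $B\ne0$, it does so for $\hat\tau$ exactly when $d\in\{2,3,4\}$. Theorem 3 also shows where the rate deteriorates. Let $f_*=\min_{t,x}f_t(x)$, let $\omega_d$ be the volume of the unit ball, and put

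$$a_n=f_*\,nh^d(\log n)^{d/2-1}.$$

**Corollary 3.** *Suppose that the conditions of Theorem 3 hold, with $\mathcal K$ the standard normal density.*

*(i) If $d\le2$ and $a_n\to a\in[0,\infty)$, then $|\hat\tau_{\rm loo}-\tau|=n^{-\min\{1/2,\,1-\sigma_*\}+o_P(1)}$, where*

$$\sigma_*=\big(\sqrt{1+4a^2}-2a\big)^2\ \text{ for }d=1,\qquad\sigma_*=\frac1{1+4\omega_2a}\ \text{ for }d=2.$$

*(ii) If $d\ge3$, then $|\hat\tau_{\rm loo}-\tau|=n^{-1/2+o_P(1)}$ if and only if $a_n\to\infty$.*

With one covariate, the exponent starts to deteriorate at $f_*nh=\sqrt{\log(n)/32}$, which is inside the admissible range. With two covariates, it does so at $f_*nh^2=1/(4\omega_2)$. With three or more, it does so only after $nh^d$ has begun to tend to zero.

## 5. CONCLUSIONS

Local linear covariate adjustments tolerate considerably smaller bandwidths than earlier bounds indicate. Under our assumptions, two things limit the bandwidth within the admissible range. One is the instability of fits based on kernels with tails lighter than $\exp(-C|u|^d)$. The other is the own-observation bias of the leave-in estimator with five or more covariates. Our results do not cover data-dependent bandwidths. Theorem 3 identifies the exponent of the convergence rate, but not a limit distribution.

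## A. PROOFS

A.1. **Preliminaries.** Constants $c,C>0$ may change between occurrences and do not depend on $n$ or $x$. Statements are for $n$ large, and "w.h.p." means with probability tending to one. We write $|\cdot|$ for the Euclidean norm, $m=nh^d$ and $\varepsilon_j=Y_j-\mu(T_j,X_j)$. The *design* is the collection of all $(T_j,X_j)$.

Fix an arm $t$, a point $x\in\mathcal X$, and a set of at least $n-2$ units. Put

$$u_j=\frac{X_j-x}h,\quad z_j=(1,u_j')',\quad k_j=K(u_j)\mathbf 1\{T_j=t\},\quad G=\sum_jk_jz_jz_j',\quad w_j=k_je_1'G^{-1}z_j,$$

where $e_1$ is the first unit vector, and $w=0$ if $G$ is singular. The fit is $\sum_jw_jY_j$, and we write $g$ for its error. If $G$ is nonsingular, then $\sum_jw_j\varphi(X_j)=\varphi(x)$ for every affine function $\varphi$.

A subscript $i$ indicates that $x=X_i$ and that unit $i$ is omitted. The arm is suppressed when it is fixed. By the definition of $\psi_i$,

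$$\sqrt nR_n=\sum_{t=0,1}\sum_{i=1}^n\xi_{it}g_{it},\qquad\xi_{i1}=\frac{\pi(X_i)-T_i}{\pi(X_i)},\quad\xi_{i0}=\frac{\pi(X_i)-T_i}{1-\pi(X_i)}.\tag{A.1}$$

The $\xi_{it}$ are bounded, have mean zero given $X_i$, and equal $2t-1$ when $T_i\ne t$.

We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent variables have densities bounded by $C$, then any linear combination with a coefficient vector of unit length has density bounded by $\sqrt2C$. Under Assumption 4(i), for any vector $W\ne0$ and scalar $b$ determined by the design, this gives

$$P\Big(\Big|b+\sum_jW_j\varepsilon_j\Big|\le y|W|\ \Big|\ \text{design}\Big)\le Cy\quad\text{for all }y>0.\tag{A.2}$$

**Lemma 1.** *Under Assumption 1, for $0<r\le1/h$ and with probability at least $1-Ce^{-cmr^d}$,*

$$\lambda_{\min}\Big(\sum_{|u_j|\le r}k_jz_jz_j'\Big)\ge c\,mr^d\min\{1,r^2\}\inf_{|u|\le r}K(u).$$

*Proof.* Shrink a fixed ball in $\mathcal X$ towards $x$. By convexity, the points of $\mathcal X$ within $rh$ of $x$ include a ball of radius $crh$. Inside it, place $d+1$ smaller balls, with radii proportional to $rh$, around the vertices of a regular simplex.

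For any choice of one point from each ball, the matrix with rows $(1,u_j'/r)$ has bounded entries and a determinant bounded away from zero. These $d+1$ points therefore satisfy $\sum z_jz_j'\succeq c\min\{1,r^2\}I$. By Chernoff's bound, with the stated probability each ball contains at least $cmr^d$ units of arm $t$. Sum over that many disjoint choices. □

**Lemma 2.** *Let $\Gamma=m/\lambda_{\min}(G)$. Under Assumptions 1–3, for every fixed $p$, we have $\mathbb E(\min\{\Gamma,n\}^p)\le C$, and hence $P(\Gamma>n)\le Cn^{-p}$.*

*Proof.* Lemma 1 with a small fixed $r$ gives $P(\Gamma>C)\le Ce^{-cm}$. This suffices if $m/\log n\to\infty$, and also for all large $n$ with $m\ge\log^2n$.

Otherwise (3.1) holds and $m<\log^2n$. Lemma 1 then gives a constant $C_1$ such that $P(\Gamma>C_1e^{C_1r^d})\le Ce^{-cmr^d}$ for $1\le r\le1/h$. Hence $P(\Gamma>y)\le C(y/C_1)^{-cm}$ for $C_1e^{C_1}\le y\le n$. Since $m\to\infty$, integration proves the claim. □

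We record some consequences under Assumptions 1–3. Choose $\bar K(u)=e^{-c|u|}$ such that $(1+|u|)^3K(u)\le C\bar K(u)$, and put $Q=m^{-1}\sum_j\bar K(u_j)$. Since $\mathbb E\bar K(u_j)\le Ch^d$, we have $\mathbb Ee^Q\le C$, so all moments of $Q$ are bounded. Also,

$$(1+|u_j|)^2\,k_j|G^{-1}z_j|\le C\Gamma\bar K(u_j)/m.\tag{A.3}$$

Let $\vartheta=(\mu(t,x),h\nabla\mu(t,x)')'$ and $q_j=\mu(t,X_j)-z_j'\vartheta$, so that $|q_j|\le Ch^2|u_j|^2$. For nonsingular $G$, the local regression coefficient satisfies $\hat\vartheta-\vartheta=G^{-1}\sum_jk_jz_j(\varepsilon_j+q_j)$. In particular, $g=\sum_jw_j\varepsilon_j+b$ with $b=\sum_jw_jq_j$. By (A.3),

$$|b|\le Ch^2\Gamma Q,\qquad|w|^2\le\frac{C\Gamma^2Q}m,\qquad\mathbb E(|\hat\vartheta-\vartheta|^2\,|\,\text{design})\le C\Gamma^2\Big(\frac Qm+h^4Q^2\Big).\tag{A.4}$$

For interior $x$, apply Chebyshev's inequality to $G/m$, to $m^{-1}h^{-2}\sum_jk_jz_jq_j$, and to $m^{-1}\sum_jk_j^2z_jz_j'$. The first converges in probability to $f_t(x)\operatorname{diag}(1,\kappa_2I)$, and we obtain the probability limits

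$$\frac b{h^2}\to\beta_t(x):=\frac{\kappa_2}2\Delta\mu(t,x),\qquad m|w|^2\to\frac{\int K^2}{f_t(x)},\qquad m\,e_1'G^{-1}e_1\to\frac1{f_t(x)}.\tag{A.5}$$

After multiplication by $\mathbf 1\{\Gamma\le n\}$, the left-hand sides have moments of all orders that are bounded uniformly in $x$, by (A.4) and Lemma 2. The convergence then holds in every $L_p$, and by dominated convergence also at $x=X_i$. Finally, Lemma 2 shows that w.h.p. $\Gamma_{it}\le n$ for all $i$ and $t$.

A.2. **Proof of Theorem 1.** *Upper bound.* Fix $t$, and put $U_i=g_i\mathbf 1\{\Gamma_i\le n\}-h^2\beta_t(X_i)$. By (A.4) and (A.5), $\mathbb EU_i^2\le C/m+o(h^4)$.

Let a superscript $(k)$ indicate that unit $k\ne i$ is omitted as well. Any integrable product of $\xi_k$ with a variable that does not depend on $(T_k,Y_k)$ has mean zero. Therefore

$$\mathbb E(\xi_i\xi_kU_iU_k)=\mathbb E\big(\xi_i\xi_k(U_i-U_i^{(k)})(U_k-U_k^{(i)})\big),$$

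and so

$$\mathbb E\Big(\sum_i\xi_iU_i\Big)^2\le C\sum_i\mathbb EU_i^2+C\sum_{i\ne k}\mathbb E(U_i-U_i^{(k)})^2.\tag{A.6}$$

Note that $\Gamma_i\le\Gamma_i^{(k)}$. On the event $\Gamma_i^{(k)}\le n$, the least squares deletion formula gives

$$U_i-U_i^{(k)}=w_{ik}\big(\varepsilon_k+q_{ik}-z_{ik}'(\hat\vartheta_i^{(k)}-\vartheta_i)\big).$$

By (A.3) and (A.4), its second moment given the design is at most

$$Cm^{-2}\bar K(u_{ik})(1+\Gamma_i^{(k)})^4(1+Q_i^{(k)})^2.$$

Given $X_i$, the factor $\bar K(u_{ik})$ is independent of the others. This event thus contributes at most $Ch^d/m^2=C/(nm)$ to $\mathbb E(U_i-U_i^{(k)})^2$.

On the event $\Gamma_i^{(k)}>n$, the difference is $g_i\mathbf 1\{\Gamma_i\le n\}$. By (A.4), Lemma 2 and the Cauchy–Schwarz inequality, this event contributes at most $Cn^{-2}\le C/(nm)$.

The right-hand side of (A.6) is therefore $O(n/m)+o(nh^4)$, and (A.1) becomes

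$$R_n=h^2Z_n+o_P(h^2)+O_P(m^{-1/2}),\qquad Z_n=\frac1{\sqrt n}\sum_i\sum_t\xi_{it}\beta_t(X_i).\tag{A.7}$$

The summands of $Z_n$ are i.i.d., bounded and centered. This proves the first claim.

*Lower bound.* Under the additional conditions, $Z_n$ has a nondegenerate normal limit. Hence (A.7) proves the second claim along subsequences with $h^2\sqrt m\to\infty$. It remains to show that $m^{-1/2}/R_n=O_P(1)$.

In (A.1), the coefficient of $\varepsilon_j$ for a treated unit $j$ is $W_j=\sum_{i\ne j}\xi_{i1}w_{ij}$. By (A.2), it suffices to show that $|W|^2\ge cn/m$ w.h.p.

Condition on all assignments and on the covariates of the treated units. Then $W$ is a fixed vector plus the i.i.d. sum $\sum_{T_i=0}w(X_i)$, where $w(x)$ is the weight vector of the treated arm's fit at $x$. Let $W^*$ use conditionally independent copies $X_i^*$ of the control covariates. By Jensen's inequality,

$$P(|W|\le y)^2\le P(|W-W^*|\le2y).$$

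Put $\bar w(x)=w(x)\mathbf 1\{\Gamma(x)\le n\}$ and $D_i=\bar w(X_i)-\bar w(X_i^*)$. Then w.h.p.

$$|W-W^*|^2=\sum_i|D_i|^2+\sum_{i\ne k}D_i'D_k,$$

with sums over control units. For $x\ne\tilde x$, (A.3) gives

$$m|w(x)'w(\tilde x)|\le C\Gamma(x)\Gamma(\tilde x)(Q(x)+Q(\tilde x))e^{-c|x-\tilde x|/h}.$$

Thus $m\bar w(x)'\bar w(\tilde x)\to0$ in $L_2$, also when $x$ and $\tilde x$ are independent control covariates. Together with (A.5), this shows that the first sum exceeds $cn/m$ w.h.p. The $D_i$ are conditionally independent and centered, so the second sum has second moment $o(n^2/m^2)$. Hence $|W|^2\ge cn/m$ w.h.p. □

A.3. **Proof of Theorem 2.** The two fits at $X_i$ differ only in the arm $t=T_i$. When $\Gamma_{it}\le n$, the deletion formula gives

$$\hat\mu(t,X_i)-\hat\mu_{(-i)}(t,X_i)=p_{it}(\varepsilon_i-g_{it}),\qquad p_{it}=\frac{K(0)e_1'G_{it}^{-1}e_1}{1+K(0)e_1'G_{it}^{-1}e_1}.\tag{A.8}$$

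Set $p_{it}=0$ when $\Gamma_{it}>n$. Then $p_{it}\le C\bar\Gamma_{it}/m$, where $\bar\Gamma=\min\{\Gamma,n\}$. W.h.p., $n(\hat\tau-\hat\tau_{\rm loo})$ is the sum over $t$ of

$$\sum_{T_i=t}\xi_ip_i\varepsilon_i-\sum_j\varepsilon_j\sum_{T_i=t,\,i\ne j}\xi_ip_iw_{ij}-\sum_{T_i=t}\xi_ip_ib_i.$$

The first two terms are centered given the design. The first has variance at most $Cn/m^2$. For the second, write $\bar K_{ij}=\bar K(u_{ij})$. By (A.3) and Hölder's inequality,

$$\mathbb E\Big(\sum_{i\ne j}p_i|w_{ij}|\Big)^2\le\frac C{m^4}\Big[\mathbb E\Big(\sum_{i\ne j}\bar K_{ij}\Big)^3\Big]^{1/2}\Big[\sum_{i\ne j}\mathbb E(\bar\Gamma_i^8\bar K_{ij})\Big]^{1/2}\le\frac C{m^2}.$$

The last step uses $\bar\Gamma_i\le\bar\Gamma_i^{(j)}$, and that the latter is independent of $X_j$ given $X_i$. Both terms are therefore $O_P(\sqrt n/m)$.

For the third term, (A.5) shows that $mh^{-2}p_ib_i-K(0)\beta_t(X_i)/f_t(X_i)\to0$ in $L_1$. By the law of large numbers, the third terms of the two arms add up to

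$$\frac{nh^2}m\Big(-K(0)\sum_t\mathbb E\Big[\mathbf 1\{T_i=t\}\frac{\xi_{it}\beta_t(X_i)}{f_t(X_i)}\Big]+o_P(1)\Big)=\frac{nh^2}m(B+o_P(1)).$$

Dividing by $\sqrt n$ gives the result. □

A.4. **Proof of Corollary 1.** The statements on efficiency follow from Theorems 1–2 and the central limit theorem. For (ii), note that $\sqrt n\,h^{d-2}=\sqrt m\,h^{d/2-2}$. For (iii), pass to a subsequence along which $\sqrt n\,h^{d-2}$ has a finite limit.

By (A.4) and (A.8), the average squared error of the fitted values is $o_P(1)$ for both estimators. Both sample variances thus converge in probability to $V_{\rm eff}$, and the statements on coverage follow. □

A.5. **Proof of Theorem 3.** Fix a small $\gamma>0$. Write $\ell=\log n$, and let $L$ denote a fixed power of $\ell$, which may depend on $\gamma$ and change between occurrences.

Rescaling $K$ does not affect the fits. We may therefore take $K(u)=\exp(-\sum_l\phi(u_l))$, where $\phi:\mathbb R\to[0,\infty]$ is even and convex, $\phi(0)=0$, and $\phi(u)\ge c|u|-C$. For $s\le2n$, the set $\mathcal A(s)$ is convex and lies within $C\ell$ of the origin.

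*Step 1: Localization.* Put $\bar r=\ell^{A+2}$. We show that $K$ can be replaced by $K(u)\mathbf 1\{|u|\le\bar r\}$. For compactly supported kernels this changes nothing.

Otherwise, let $r=\bar r/(3d^{3/2})$ and $\zeta=e^{-d\phi(r)}$, so that $0<\zeta\le Ce^{-c\ell^2}$. We have $K(u)\ge\zeta$ for $|u|\le r$ and, by convexity, $K(u)\le\zeta^3$ for $|u|>\bar r$. Since $mr^d\ge c\ell^2$, Lemma 1 shows that w.h.p. all localized matrices $G_{it}$ have eigenvalues of at least $c\zeta$. The same then holds for the unlocalized and the leave-in matrices, which are larger.

Localization changes each matrix by at most $Cnh^{-2}\zeta^3$, and hence each weight by at most $Cnh^{-3}\zeta$. It thus changes both estimators by $o_P(1/n)$. From now on we use the localized kernel, and call the ball of radius $\bar rh$ around $x$ its *window*.

*Step 2: A tail bound for the weights.* We claim that for $1\le s\le2n$ and each arm,

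$$nP(|w_i|>n^\gamma s)\le Ln^{-\gamma}N_n(s)+n^{-3},\tag{A.9}$$

where $w_i=(w_{ij})_j$. Condition on $X_i=x$. For a set $J$ of $d+1$ other units, let $D_J$ be the determinant of the matrix with rows $z_j'$, $j\in J$. For all $\delta>0$,

$$P(J\text{ lies in the window},\ |D_J|\le\delta)\le L\delta/n^{d+1}.\tag{A.10}$$

To see this, label the points $u_0,\dots,u_d$. Then $|D_J|$ is the product over $l\ge1$ of the distance from $u_l$ to the affine hull of its predecessors. Let $V$ be the product of the first $d-1$ factors. Integrating out $u_d$ gives a volume of at most $L\delta/V$. The factors of $V$ are distances to affine spaces of codimension at least two, so the integral of $1/V$ over the remaining points is at most $L$. Each $u_j$ has density at most $Ch^d\le L/n$, and (A.10) follows.

The event $|w|>n^\gamma s$ has two consequences.

(a) By Cramer's rule and the Cauchy–Binet formula, $w$ is a convex combination of the weight vectors of the affine interpolants through sets $J$, with coefficients proportional to $D_J^2\prod_{j\in J}k_j$. This is Jacobi's classical representation of least squares. Each such vector has length at most $L/|D_J|$. So some $J$ in the window has $|D_J|\le L/(n^\gamma s)$.

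(b) Since $k_j\le1$, we have $|w|^2\le e_1'G^{-1}e_1$, and so $\lambda_{\min}(G)\le(n^\gamma s)^{-2}$. Every set $J$ of arm-$t$ units in $x+h\mathcal A(s)$ satisfies $\sum_{j\in J}z_jz_j'\preceq s^2G$. So every such set has $|D_J|\le Ln^{-\gamma}$.

Let $\nu=\lceil5/\gamma\rceil$. If $x+h\mathcal A(s)$ contains at least $\nu(d+1)$ units of arm $t$, then (b) yields $\nu$ disjoint sets with $|D_J|\le Ln^{-\gamma}$. By (A.10) and independence, this has probability at most $(Ln^{-\gamma})^\nu\le n^{-4}$.

Otherwise, take a union bound over the set $J$ in (a). The remaining units are independent of those in $J$. Since $v_t(x,s)\le L$, the binomial probability that fewer than $\nu(d+1)$ of them are arm-$t$ units in $x+h\mathcal A(s)$ is at most $Le^{-v_t(x,s)}$. By (A.10), this case has probability at most $Le^{-v_t(x,s)}/(n^\gamma s)$. Averaging over $x$ proves (A.9).

*Step 3: The upper bound.* Let $s_*=\sup\{s:N_n(s)\ge1\}$. Then $s_*\le n\rho_n\le n$ and $N_n(2s_*)<1$. Moreover, $s^2N_n(s)\le4(n\rho_n)^2$ for $1\le s\le2s_*$.

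By (A.9), w.h.p. $|w_i|\le2n^\gamma s_*$ for all $i$. By Chernoff's bound, w.h.p. the number $M_i$ of other units in the window of $X_i$ is at most $M$ for all $i$, where $M$ is a suitable power of $\ell$. We may thus replace $g_i$ in (A.1) by

$$U_i=g_i\mathbf 1\{M_i\le M,\ |w_i|\le2n^\gamma s_*\}.$$

Since $\mathbb E(g_i^2\,|\,\text{design})\le C(1+M_i|w_i|^2)$, integrating (A.9) gives

$$n\mathbb EU_i^2\le Ln^{2\gamma}\Big(n+\int_1^{2s_*}s\,(N_n(s)+n^{-3})\,ds\Big)\le Ln^{2\gamma}(n\rho_n)^2.$$

Given all covariates, $\xi_i\xi_kU_iU_k$ has mean zero if $|X_i-X_k|>\bar rh$, because then only $\xi_k$ depends on $(T_k,Y_k)$. For the other pairs, use $2|U_iU_k|\le U_i^2+U_k^2$. This yields

$$\mathbb E\Big(\sum_i\xi_iU_i\Big)^2\le C(1+M)\,n\mathbb EU_i^2.$$

As $\rho_n\ge n^{-1/2}$, we conclude that $\hat\tau_{\rm loo}-\tau=O_P(Ln^\gamma\rho_n)$.

*Step 4: The lower bound.* Either estimator can be written as $n^{-1}\sum_jW_jY_j$, with coefficients $W_j$ determined by the design. We show that w.h.p.

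$$|W|\ge cn^{1-2\gamma}\rho_n.\tag{A.11}$$

By (A.2), the error then exceeds $n^{-3\gamma}\rho_n$ w.h.p. Since $\gamma$ is arbitrary, this and Step 3 prove the theorem.

Choose $s$ with $N_n(s)\ge1$ and $s\sqrt{N_n(s)}\ge n\rho_n/2$. Suppose first that $s\le n^{3\gamma}$, so that $n\rho_n\le2n^{(1+3\gamma)/2}$. If every $Y_j$ is replaced by $T_j$, the $i$th summand of the estimator equals $1$ when the treated arm's fit is nonsingular, and $T_i/\pi(X_i)$ otherwise. Thus $\sum_jT_jW_j\ge\sum_jT_j$. By the Cauchy–Schwarz inequality, $|W|^2\ge\sum_jT_j$, which gives (A.11).

Now suppose that $s>n^{3\gamma}$. Put $\delta=n^{2\gamma}/s$, and let $t$ attain the maximum in $N_n(s)$. Replace the design by two independent Poisson processes with intensities $nf_0$ and $nf_1$. We recover the original design by conditioning on the total count being $n$, an event of probability at least $c/\sqrt n$. It therefore suffices to show that (A.11) fails with probability $o(n^{-1/2})$ in the Poisson model.

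Call $x\in\mathcal X$ a *success* if some unit $j$ within distance $h$ of $x$ has $|W_j|\ge1/(20\delta)$. We claim that

$$P(x\text{ is a success})\ge\delta e^{-v_t(x,s)}/L.\tag{A.12}$$

Let $\eta=\ell^{-A-d}$. The points of $\mathcal X$ within $\eta h$ of $x$ include a ball $\mathcal B$ of radius $r_0=c\eta h$. Let $\mathcal V\supset\mathcal B$ be the set of points within $\eta h$ of $x+h\mathcal A(s)$. By convexity of $\mathcal A(s)$, the expected number of arm-$t$ units in $\mathcal V$ is at most $v_t(x,s)+Cm\eta\ell^{d-1}\le v_t(x,s)+1$.

Let $E$ be the event that:

- $\mathcal V$ contains exactly $d+1$ units of arm $t$, at points $x_0,\dots,x_d\in\mathcal B$;
- $x_1,\dots,x_d$ span a simplex of $(d-1)$-dimensional volume at least $cr_0^{d-1}$, which is no restriction if $d=1$;
- the distance from $x_0$ to their affine hull $H$ lies in $[\delta r_0,2\delta r_0]$;
- at most $L$ other units of arm $t$ lie within $2\bar rh$ of $x$.

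Taking $x_1,\dots,x_d$ within $r_0/2$ of the center of $\mathcal B$ shows that the permitted configurations have Lebesgue measure at least $c\delta r_0^{d(d+1)}$. The last requirement concerns only points outside $\mathcal V$, and has probability at least $1/2$ by Markov's inequality. Since $nr_0^d\ge1/L$, we obtain $P(E)\ge\delta e^{-v_t(x,s)}/L$.

On $E$, let $\mathcal H$ be the set of points of $\mathcal B$ at distance at least $r_0/4$ from $H$. Consider the arm-$t$ fit at any $y\in\mathcal H$. The points $x_0,\dots,x_d$ have kernel weights of at least $1/2$ and a determinant of absolute value at least $\delta/L$. Hence $\lambda_{\min}(G)\ge\delta^2/L$. Every other unit of arm $t$ lies outside $\mathcal V$. It thus has $k_j\le s^{-2}$, and

$$|w_j(y)|\le L/(s\delta)^2=Ln^{-4\gamma}.$$

Let $\varphi$ be the signed distance to $H$, divided by $r_0$. In the identity $\sum_jw_j(y)\varphi(X_j)=\varphi(y)$, the points $x_1,\dots,x_d$ contribute zero, and the units outside $\mathcal V$ contribute at most $Ln^{-4\gamma}$ in total. Since $|\varphi(y)|\ge1/4$ and $|\varphi(x_0)|\le2\delta$, the unit at $x_0$ has weight

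$$|w_0(y)|\ge1/(10\delta)\quad\text{for all }y\in\mathcal H.$$

It remains to rule out cancellation. For either estimator, this unit's coefficient is

$$W_0=F+(2t-1)\sum_{T_i\ne t,\ X_i\in\mathcal H}w_0(X_i),$$

where $F$ depends only on arm $t$ and on the other arm's units outside $\mathcal H$. Given these, the number of terms in the sum is Poisson, with mean between $1/L$ and $1$. If $|F|\ge1/(20\delta)$, having no term gives a success. Otherwise, having exactly one term does. Each of these events has probability at least $1/L$, which proves (A.12).

Finally, partition $\mathbb R^d$ into cubes of side $7\bar rh$. In each cube that meets $\mathcal X$, choose a point $x\in\mathcal X$ at which $v_t(\cdot,s)$ is within $1$ of its infimum there. Each cube has probability at most $L/n$, so the chosen points satisfy

$$\sum_xe^{-v_t(x,s)}\ge sN_n(s)/L.$$

Divide the cubes into $2^d$ classes according to the parities of their coordinates. Success at $x$ depends only on units within $3\bar rh$ of $x$. Within a class, successes are therefore independent and involve distinct units.

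By (A.12), in some class the expected number of successes is at least $n^{2\gamma}N_n(s)/L\ge n^\gamma N_n(s)$. By Chernoff's bound, there are at least $N_n(s)$ successes, except with probability at most $\exp(-n^\gamma/8)$. In that case,

$$|W|\ge\frac{\sqrt{N_n(s)}}{20\delta}\ge\frac{n^{1-2\gamma}\rho_n}{40},$$

which is (A.11). □

A.6. **Proof of Corollary 2.** We first prove (iii), with $\phi$ as in Section A.5. If (3.1) fails, monotonicity of $\phi$ on $[0,\infty)$ gives an increasing sequence $u_k\ge1$ with $\phi(u_k)\ge ku_k^d$. Put $n_k=\lfloor\exp(ku_k^d/2)\rfloor$, and choose $h$ such that $nh^d=\sqrt k$ for $n_k\le n<n_{k+1}$. This sequence is admissible and is covered by Theorem 3.

For $n=n_k$ and $s\le n$, we have $\mathcal A(s)\subset[-u_k,u_k]^d$. Hence $v_t(x,s)\le C\sqrt k\,u_k^d=o(\log n)$. For every $\gamma\in(0,1)$, eventually $N_n(n^{1-\gamma})\ge1$, and so $\rho_n\ge n^{-\gamma}$. Theorem 3 now gives (iii), and with it the necessity of (3.1) in (i) and (ii).

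Sufficiency follows from Corollary 1. If (3.1) holds, $B\ne0$ and $d\ge5$, take $h=n^{-\theta}$ with $1/(2d-4)<\theta<1/d$. Then $\hat\tau$ is not efficient, by Corollary 1(iii). □

A.7. **Proof of Corollary 3.** Write $s=n^\sigma$ with $0\le\sigma\le1$. The set $\mathcal A(s)$ is the ball of radius $2\sqrt{\sigma\log n}$.

(i) Put $\kappa=2^d\omega_da$. Uniformly in $\sigma$, and in $x$ at distance at least $2h\sqrt{\log n}$ from the boundary of $\mathcal X$,

$$v_t(x,s)=\big(\kappa\sigma^{d/2}f_t(x)/f_*+o(1)\big)\log n.$$

By continuity of the $f_t$, these points contribute $n^{1-\sigma-\kappa\sigma^{d/2}+o(1)}$ to $N_n(s)$.

The remaining boundary strip has probability at most $Lh\le Ln^{-1/2}$, since $d\le2$. If the strip accounts for at least half of $N_n(s)$, and $N_n(s)\ge1$, then $s\sqrt{N_n(s)}\le sN_n(s)\le L\sqrt n$. The strip therefore does not affect the exponent of $\rho_n$.

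The number $\sigma_*$ solves $\sigma+\kappa\sigma^{d/2}=1$. It follows that

$$\frac{\log(n\rho_n)}{\log n}\to\max_{0\le\sigma\le\sigma_*}\frac{1+\sigma-\kappa\sigma^{d/2}}2=\max\{1/2,\sigma_*\},$$

because the function being maximized is convex. Now apply Theorem 3.

(ii) For all $x\in\mathcal X$, the ratio $v_t(x,s)/\log n$ lies between $ca_n\sigma^{d/2}$ and $Ca_n\sigma^{d/2}$. If $a_n\to\infty$, then $s^2N_n(s)\le n^{1+\sigma-ca_n\sigma^{d/2}}\le n^{1+o(1)}$ uniformly in $\sigma$, and so $\rho_n=n^{-1/2+o(1)}$.

If $a_n$ is bounded along a subsequence, then, as $d\ge3$, there is a fixed $\sigma\in(0,1/2)$ with $Ca_n\sigma^{d/2}\le\sigma/2$ along it. For this $\sigma$, we have $N_n(s)\ge1$ and $s^2N_n(s)\ge n^{1+\sigma/2}$, and so $\rho_n\ge n^{-1/2+\sigma/4}$. In both cases, Theorem 3 gives the claim. □

## REFERENCES

Ben Arous, G., L. V. Bogachev, and S. A. Molchanov (2005): "Limit theorems for sums of random exponentials," *Probability Theory and Related Fields*, 132, 579–612.

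Cattaneo, M. D. and M. Jansson (2018): "Kernel-based semiparametric estimators: Small bandwidth asymptotics and bootstrap consistency," *Econometrica*, 86, 955–995.

Efron, B. and C. Stein (1981): "The jackknife estimate of variance," *Annals of Statistics*, 9, 586–596.

Frölich, M. (2004): "Finite-sample properties of propensity-score matching and weighting estimators," *Review of Economics and Statistics*, 86, 77–90.

Hahn, J. (1998): "On the role of the propensity score in efficient semiparametric estimation of average treatment effects," *Econometrica*, 66, 315–331.

Hall, P. and J. S. Marron (1997): "On the role of the shrinkage parameter in local linear smoothing," *Probability Theory and Related Fields*, 108, 495–516.

Holzmann, H. and A. Meister (2024): "Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations," arXiv:2407.08494.

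Lei, L. and P. Ding (2021): "Regression adjustment in completely randomized experiments with a diverging number of covariates," *Biometrika*, 108, 815–828.

Lin, Z. and F. Han (2022): "On regression-adjusted imputation estimators of the average treatment effect," arXiv:2212.05424.

Rothe, C. (2020): "Flexible covariate adjustments in randomized experiments," *Working Paper*, University of Mannheim.

Rothe, C. and S. Firpo (2019): "Properties of doubly robust estimators when nuisance functions are estimated nonparametrically," *Econometric Theory*, 35, 1048–1087.

Rudelson, M. and R. Vershynin (2015): "Small ball probabilities for linear images of high-dimensional distributions," *International Mathematics Research Notices*, 2015, 9594–9617.

Seifert, B. and T. Gasser (1996): "Finite-sample variance of local polynomials: Analysis and solutions," *Journal of the American Statistical Association*, 91, 267–275.

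Wu, E. and J. A. Gagnon-Bartsch (2018): "The LOOP estimator: Adjusting for covariates in randomized experiments," *Evaluation Review*, 42, 458–488.
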